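# Mixed Optimization and the Minimax Rate of Intermittent Communication with Reusable Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $M$ machines minimize the mean of convex $\beta$-smooth losses with gradient variance $\sigma^2$ over the unit ball. They communicate $R$ times, each makes $K$ gradient queries per round, and a sample may be queried more than once. The optimal error in this model was left open by Woodworth, Wang, Smith, McMahan and Srebro. For $M\ge R\gtrsim\log\log K$ we show that, up to logarithmic factors, it equals
$$\frac{\beta}{K^2R^2}+\frac{\sigma}{\sqrt{MKR}}+\min\left\{\frac{\sigma}{\sqrt{KR}},\ \Big(\frac{\beta\sigma^2}{K^2R^4}\Big)^{1/3},\ \frac{\beta}{KR^2}\right\}.$$
For $M<R$, a gap of at most $(R/M)^{1/3}$ remains in the cube-root term. For Lipschitz losses with a proximal oracle we obtain the rate for every $M$, up to constants.

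In the *mixed optimization* model of Mahdavi's thesis [1], the stochastic oracle returns a whole loss function. One sample can then be differentiated both at the current point and at an anchor where an accurate gradient is known. Smoothness makes the difference small, so accurate gradients are rarely needed.

We apply this idea to a problem that the thesis does not treat. In a distributed system, every accurate gradient costs a round of communication. We determine how far sample reuse reduces this cost. The answer includes a regime in which neither mixed gradients nor the usual baselines are optimal.

Section 1 describes the problem, and Section 2 gives the algorithms and results. Sections 3 and 4 establish the upper and lower bounds from lemmas proved in Section 5. Section 6 lists what remains open, and Section 7 discusses earlier work.

## 1 Setup and Motivation

Let $\mathcal W$ be the unit Euclidean ball of $\mathbb R^d$ and $\Pi$ the projection onto it. For radius $B$, replace $\beta,\sigma$ by $\beta B^2,\sigma B$. We minimize $F(w)=\mathbb E_z f_z(w)$ over $\mathcal W$, where every $f_z:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth, and
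$$\mathbb E_z\|\nabla f_z(w)-\nabla F(w)\|^2\le\sigma^2\qquad(w\in\mathcal W).$$
Let $w_*$ be a minimizer and $F_*=F(w_*)$.

In each of $R$ rounds, each of $M$ machines makes $K$ sequential queries, and then all information is shared. A query names a point $w\in\mathcal W$ and a sample $z$, either fresh or drawn earlier. It returns $f_z(w)$ and $\nabla f_z(w)$. Algorithms may be randomized, and their computation is unrestricted. Let $\mathcal E$ be the best bound on $\mathbb EF(\widehat w)-F_*$ that an algorithm can guarantee over all instances and dimensions.

For an unstructured stochastic gradient oracle, the better of minibatch and single-machine accelerated SGD is optimal up to logarithms [3]. That lower bound does not apply here, because its oracle is not the gradient of a smooth loss. The question of what smooth, reusable losses permit is raised in [2, Section 5] and again in [3, Sections 5.2–5.3].

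The following bound is known [2, Theorems 1 and 2]. For convex, $L$-Lipschitz, $\beta$-smooth losses, even with reuse, the error is
$$\Omega\Big(\min\Big\{\frac{L}{\sqrt{KR}},\frac{\beta}{K^2R^2}\Big\}+\frac{L}{\sqrt{MKR}}\Big).\tag{1}$$
The first term is attained by a deterministic function, and the second also holds with a proximal oracle. This bound depends on $K$ and $R$ only through their product, so it does not answer the following question:

> *When losses are smooth and samples can be reused, how much communication can local computation replace?*

## 2 The Algorithms and Main Results

### 2.1 Description of the algorithms

The first method places the mixed gradient of [1] inside an accelerated scheme. A minibatch over all machines stands in for the full gradient.

**Algorithm 1 (accelerated mixed gradients).** Put $T=\lfloor R/3\rfloor$, $\bar a=\sqrt{MK/(\sigma^2T)}$, $A_0=0$, $A_r=A_{r-1}+a_r$, and
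$$a_1=\min\Big\{\bar a,\frac{\sqrt K}{2\beta}\Big\},\qquad a_r=\min\Big\{\bar a,\sqrt{\frac{KA_{r-1}}{2\beta}}\Big\}\quad(r\ge2).$$
Start from $x_0=c_0=u_0=0$. In epoch $r=1,\dots,T$, with $\tau=a_r/A_r$:

1. In one round, compute the average $\widehat g$ of $MK$ fresh gradients at $x_{r-1}$.
2. In two rounds, on one machine, for $k=1,\dots,K$, draw a fresh $z$ and set
$$y_k=(1-\tau)x_{r-1}+\tau u_{k-1},\qquad g_k=\widehat g+\nabla f_z(y_k)-\nabla f_z(x_{r-1}),$$
$$u_k=\arg\min_{u\in\mathcal W}\ a_r\langle g_k,u\rangle+\tfrac12\|u-c_{r-1}\|^2+\tfrac K2\|u-u_{k-1}\|^2.$$
3. Set $c_r=\frac1K\sum_{k=1}^Ku_k$ and $x_r=(1-\tau)x_{r-1}+\tau c_r$. Use $u_K$ as the next epoch's $u_0$.

Return $x_T$.

The second method uses accelerated SGD as a subroutine. Given $x_0=u_0\in\mathcal W$ and a step size $\eta$, this routine iterates, with $\tau_t=2/(t+1)$,
$$y_t=(1-\tau_t)x_{t-1}+\tau_tu_{t-1},\quad u_t=\Pi(u_{t-1}-\eta t\,g_t),\quad x_t=(1-\tau_t)x_{t-1}+\tau_tu_t,\tag{2}$$
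where $g_t$ is a gradient estimate at $y_t$.

For a batch $S$ of $n$ fresh samples with average loss $f_S$, define
$$\Phi_S(y)=\min_{w\in\mathcal W}\ f_S(w)+\tfrac\lambda2\|w-y\|^2,$$
and let $p_S(y)$ be the minimizer.

**Algorithm 2 (small-batch envelopes).** The parameters are $n$ and $\lambda$.

1. Run $R-1$ steps of (2) from $0$ with $\eta=1/(4\lambda)$, one step per round. In step $t$, every machine draws its own batch $S$ and uses its $K$ queries to compute an approximation $\widetilde p$ of $p_S(y_t)$. The estimate $g_t$ is the average of $\lambda(y_t-\widetilde p)$ over the machines.
2. From the resulting point $\widehat x$, run $K$ steps of (2) on one machine, with fresh sample gradients and $\eta=2/(\lambda K^2)$. Return the result.

We may take $n$ far smaller than $K$, so each machine overfits its batch. The overfitting only replaces $F$ by another fixed convex function, $\mathbb E\Phi_S$. Its cost is therefore paid once and does not accumulate over rounds.

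### 2.2 Main results

For $J\ge1$ define
$$\rho(J)=\min\left\{\frac{\sigma}{\sqrt{KR}},\ \Big(\frac{\beta\sigma^2}{K^2R^3J}\Big)^{1/3},\ \frac{\beta}{KR^2}\right\}.$$
Let $r_0=\lceil\log_2\log_2(4K)\rceil$. Below, $c$ and $C$ are positive absolute constants.

**Theorem 1 (upper bound).** If $R\ge12r_0$, then
$$\mathcal E\le C\Big(\frac{\beta\log^2(2KR)}{K^2R^2}+\frac{\sigma}{\sqrt{MKR}}+\rho(\min\{M,R\})\log(2KR)\Big).$$

**Theorem 2 (lower bound).** For all $M,K,R\ge1$ and $\beta,\sigma>0$,
$$\mathcal E\ge c\Big(\frac{\beta}{K^2R^2}+\frac{\sigma}{\sqrt{MKR}}+\rho(R)\Big).$$

The bounds match up to logarithms when $M\ge R$. They also match for every $M$ in the first and last rows of this table.

| Noise level $\sigma\sqrt K/\beta$ | $\rho(R)$ | Method |
|---|---|---|
| at most $R^{-5/2}$ | $\sigma/\sqrt{KR}$ | a single machine |
| between $R^{-5/2}$ and $R^{-1}$ | $(\beta\sigma^2/(K^2R^4))^{1/3}$ | Algorithm 2 |
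| at least $R^{-1}$ | $\beta/(KR^2)$ | Algorithm 1 |

For example, take $\beta=1$, $\sigma=R^{-3}$, $K=R^3$ and $M=R^6$. Bound (1) gives $R^{-8}$, while a single machine and Algorithm 1 both give $R^{-5}$. The true rate is $R^{-16/3}$, up to logarithms.

**Remark.** The instances behind $\rho(R)$ satisfy the variance bound on all of $\mathbb R^d$ and have a global minimizer in $\mathcal W$. They stay hard when queries and outputs may lie anywhere. So the new lower bound also holds in the unconstrained formulation of [3].

The next corollary addresses the two intermittent-communication gaps in Table 1 of [2]. A *proximal oracle* additionally returns $\arg\min_{x\in\mathcal W}f_z(x)+\frac\mu2\|x-w\|^2$ for a chosen $\mu>0$.

**Corollary 3.** Let $R\ge12r_0$, and replace the variance bound by the assumption that every loss is $L$-Lipschitz on $\mathcal W$.

(a) With the gradient oracle and $M\ge R$, the minimax error is, up to logarithms,
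$$\frac L{\sqrt{MKR}}+\min\Big\{\frac L{\sqrt{KR}},\ \frac{\beta}{K^2R^2}+\rho(R)\Big\},\qquad\text{where }\sigma=L.$$

(b) With the proximal oracle, for every $M$ and every $\beta\in(0,\infty]$, it is
$$\Theta\Big(\frac L{\sqrt{MKR}}+\min\Big\{\frac{L}{\sqrt K\,R},\ \frac{\beta}{KR^2}\Big\}\Big).$$

## 3 Analysis of Convergence Rate

Theorem 1 rests on three lemmas, whose proofs are in Section 5.

**Lemma 4.** If $R\ge12r_0$, Algorithm 1 satisfies
$$\mathbb EF(x_T)-F_*\le\frac{576\beta}{KT^2}+\frac{4\sigma}{\sqrt{MKT}}.$$

**Lemma 5.** Let $G$ be convex and $H$-smooth, and let $\eta\le1/(4H)$. Suppose $g_t=\nabla G(y_t)+\xi_t+e_t$, where $\xi_t$ has conditional mean zero, $\mathbb E\|\xi_t\|^2\le s^2$ and $\mathbb E\|e_t\|\le b$. Then, after any number $T$ of steps of (2), every fixed $w\in\mathcal W$ satisfies
$$\mathbb EG(x_T)-G(w)\le\frac{\|w-x_0\|^2}{\eta T^2}+\eta Ts^2+2b.$$

Write $\Phi=\mathbb E\Phi_S$. Define $F_\lambda$ and $p$ like $\Phi_S$ and $p_S$, with $F$ in place of $f_S$.

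**Lemma 6.** The function $\Phi$ is convex and $\lambda$-smooth, and $\Phi(w_*)\le F_*$. For every $y$, the vector $\lambda(y-p_S(y))$ has mean $\nabla\Phi(y)$ and variance at most $\sigma^2/n$. Moreover,
$$F_\lambda(y)\le\Phi(y)+\frac{\sigma^2}{2\lambda n}.$$

We also use the guarantee of Katyusha [5, Theorem 2.1]. Consider an average of $n$ convex $\beta$-smooth functions plus a known closed $\lambda$-strongly convex term. Katyusha reduces the expected suboptimality by a factor $q\ge2$ using $O((n+\sqrt{n\beta/\lambda})\log q)$ component gradients.

*Proof of Theorem 1.* Put $J=\min\{M,R\}$ and $\epsilon_0=\beta/(KR)^2$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the three terms of $\rho(J)$, in order. Let $\Lambda=C_0\log(2KR)\ge2$, where $C_0$ is a large absolute constant.

If $\rho(J)=\epsilon_1$, run $KR$ steps of (2) on one machine with $\eta=\min\{1/(4\beta),\sigma^{-1}(KR)^{-3/2}\}$. By Lemma 5, the error is at most $4\epsilon_0+2\epsilon_1$.

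If $\rho(J)=\epsilon_3$, use Lemma 4. Use it also if $K<4\Lambda$, since then $\epsilon_3\le4\Lambda\epsilon_0$.

In the remaining case, $\rho(J)=\epsilon_2\le\epsilon_3$ and $K\ge4\Lambda$. Run Algorithm 2 with
$$n_0=K\epsilon_2/\epsilon_3,\qquad n=\lceil n_0/(4\Lambda)\rceil,\qquad\lambda=4\Lambda^2n\beta/K^2.$$
Then $n\le K/(2\Lambda)$, $\sqrt{n\beta/\lambda}=K/(2\Lambda)$ and $\lambda\ge16\beta/K^2$.

*Local cost.* One proximal gradient step from $y_t$ costs $n$ queries and leaves suboptimality at most $\frac\beta2\|y_t-p_S(y_t)\|^2\le2\beta$. Katyusha reduces this to $\lambda/(2R^4)$, a factor of at most $K^2R^4$. The total is at most $\Lambda(n+\sqrt{n\beta/\lambda})\le K$ queries. Strong convexity then gives $\mathbb E\|\widetilde p-p_S(y_t)\|\le R^{-2}$.

*Outer error.* Apply Lemma 5 to $\Phi$ with $w=w_*$, $s^2=\sigma^2/(nM)$ and $b=\lambda/R^2$. Together with Lemma 6, this gives
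$$\mathbb EF_\lambda(\widehat x)-F_*\le\frac{18\lambda}{R^2}+\frac{R\sigma^2}{4\lambda nM}+\frac{\sigma^2}{2\lambda n}.$$

*Last round.* Condition on $\widehat x$ and apply Lemma 5 to $F$ with $w=p(\widehat x)$. The output has expected loss at most $F_\lambda(\widehat x)+2\sigma^2/(\lambda K)$. Since $n\le K$,
$$\mathbb EF(\widehat w)-F_*\le\frac{18\lambda}{R^2}+\frac{3R\sigma^2}{\lambda nJ}.$$

By the definition of $n_0$, we have $n_0\epsilon_0=\epsilon_2$ and $R\sigma^2K^2/(n_0^2\beta J)=\epsilon_2$. Hence $\lambda/R^2\le\Lambda\epsilon_2+4\Lambda^2\epsilon_0$. Also $\lambda n\ge n_0^2\beta/(4K^2)$, so the second term is at most $12\epsilon_2$. ∎

## 4 Analysis of the Lower Bound

The hard instance hides $N=R+1$ directions, and each round exposes only one of them. A lone machine sees the current direction through too much noise to use it. It could instead descend along the noise of one sample until later directions appear. The construction must prevent this while keeping every loss convex and smooth.

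The next proposition is the key step.

**Proposition 7.** Let $Q\in\{1,\dots,N\}$ satisfy
$$96\,\sigma N\sqrt K\,Q^{3/2}\le\beta.\tag{3}$$
In sufficiently high dimension, every algorithm has expected error at least $\sigma\sqrt Q/(192N\sqrt K)$ on some instance whose losses are $\sigma$-Lipschitz on $\mathcal W$. For $Q=1$, this also holds with the proximal oracle.

We first deduce the main results from it.

*Proof of Theorem 2.* The first term follows from the deterministic instance in (1) with $L=\beta$. The second follows from (1) with $L=\sigma$.

Let $X=\beta/(96\sigma N\sqrt K)$. If $X\ge1$, take $Q=\min\{N,\lfloor X^{2/3}\rfloor\}$. Proposition 7 gives error at least
$$c\min\Big\{\frac{\sigma}{\sqrt{KN}},\ \Big(\frac{\beta\sigma^2}{K^2N^4}\Big)^{1/3}\Big\}.$$
If $X<1$, apply the proposition with $Q=1$ and the smaller noise level $X\sigma$. This gives $c\beta/(KN^2)$. Finally, $N\le2R$. ∎

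*Proof of Corollary 3.* For (a), the lower bound is (1) together with the preceding argument, whose instances are Lipschitz. The upper bound is Theorem 1 together with the rate $O(L/\sqrt{KR})$ of SGD on one machine.

For (b), the lower bound is the second term of (1) together with Proposition 7 for $Q=1$ and $\sigma=\min\{L,\beta/(96N\sqrt K)\}$. If $\beta=\infty$, use any large finite smoothness.

Lemma 4 gives the upper bound with $\beta/(KR^2)$. One proximal query also yields the gradient of the envelope $w\mapsto\min_{x\in\mathcal W}f_z(x)+\frac\mu2\|x-w\|^2$. This envelope is convex and $\mu$-smooth. On $\mathcal W$ it is $L$-Lipschitz and within $L^2/(2\mu)$ of $f_z$. Applying Lemma 4 to the envelopes with $\mu=L\sqrt KR$ gives the other bound. ∎

### 4.1 The hard instance

Set
$$s=\frac\sigma3\sqrt{\frac QN},\qquad\ell=\frac{s}{4\sqrt K},\qquad\gamma=\frac{2s^2}{\beta},\qquad Z=4096N^2K.$$
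The sample $z$ is uniform on $\{1,\dots,Z\}$. We let the algorithm query any $z$ it likes.

Let $m$ be large and $d=m^3$. Write $\mathcal N(t)$ for the Gaussian law $N(0,t^2I_m/m)$. For $j=1,\dots,N$, *block $j$* consists of the following variables, all mutually independent:

- a matrix $U_j\in\mathbb R^{d\times m}$ with independent $N(0,1/d)$ entries;
- a signal $v_j\sim\mathcal N(1)$;
- for each $z$, a persistent noise $\xi_{z,j}\sim\mathcal N(s/\sqrt Q)$;
- for each $z$ and $1\le k<Q$, a decoy $\zeta_{z,j,k}\sim\mathcal N(s)$.

Put $\zeta_{z,j,Q}=0$, and write $y_j=U_j^\top y$ for $y\in\mathbb R^d$. For $j\le N$ and $k\le Q$, define the convex *pieces*
$$P_{z,j,k}(y)=\ell\langle v_j,y_j\rangle+\frac\ell2\|y_j\|+\sum_{i\le j}\langle\xi_{z,i},y_i\rangle+\langle\zeta_{z,j,k},y_j\rangle-\gamma\big((j-1)Q+k\big).$$
The loss is
$$f_z(w)=\min_{y\in\mathcal W}\ \varphi_z(y)+\frac\beta2\|w-y\|^2,\qquad\varphi_z=\max_{j,k}P_{z,j,k}.\tag{4}$$
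As a Moreau envelope, $f_z$ is convex and $\beta$-smooth on $\mathbb R^d$. Its gradient is $\beta(w-y)$, where $y$ is the minimizer in (4).

Each ingredient blocks one strategy. The norm term makes a poor estimate of $v_j$ useless for descent. The noise $\xi_{z,j}$ occurs in all later pieces, so descending along it exposes none of them. It occurs in no earlier piece, so an anchor there cannot cancel it. The decoys force a machine to spend $Q$ queries on a sample before its noise falls to the level $s/\sqrt Q$.

From here on, $o(1)$ denotes a quantity that tends to zero in probability as $m\to\infty$, uniformly over algorithms, with all other parameters fixed. "With high probability" has the corresponding meaning.

The number of Gaussian vectors above does not depend on $m$. So their norms equal their nominal values up to $o(1)$, and their pairwise inner products are $o(1)$. Also, $U=[U_1\cdots U_N]$ satisfies $\|U^\top U-I\|=o(1)$, because $\mathbb E\|U^\top U-I\|_F^2=Nm(Nm+1)/d$.

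**Lemma 8.** With high probability, $\|\nabla f_z(w)-\beta(w-\Pi w)\|\le\sigma$ for all $z$ and all $w\in\mathbb R^d$. Moreover, $F$ has a global minimizer in $\mathcal W$, and $F_*\le-\ell/(4\sqrt N)+o(1)$.

The first statement gives both the variance bound on $\mathbb R^d$ and the Lipschitz bound on $\mathcal W$.

### 4.2 One block per round

Define the *ideal run* of an algorithm as follows. Suppose that, within round $r$, a machine queries $z$ for the $i$-th time, and put $k=\min\{i,Q\}$. Its answer is computed from (4), with $\varphi_z$ replaced by
$$\varphi_z^{r,k}=\max\{P_{z,j,k'}:\ j<r,\ \text{or }j=r\text{ and }k'\le k\}.$$
By induction, the first $r$ rounds of the ideal run depend only on the algorithm's seed and on blocks $1,\dots,r$.

**Lemma 9.** With high probability, the true run equals the ideal run. For $Q=1$, this also holds with the proximal oracle.

*Proof of Proposition 7.* Put $\epsilon=\ell/\sqrt N=\sigma\sqrt Q/(12N\sqrt K)$. Let $\widehat w$ be the ideal output and $\bar w=\Pi\widehat w$. Both are independent of block $N$.

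Keeping only the last piece and dropping its norm term gives
$$\varphi_z(y)\ge\langle b_z,y\rangle-\gamma NQ,\qquad b_z=\ell U_Nv_N+\sum_{i\le N}U_i\xi_{z,i}.$$
With high probability, $\|b_z\|\le\ell+\sigma/3+o(1)\le\sigma/2$. Since $\|\widehat w-y\|\ge\|\bar w-y\|$ for $y\in\mathcal W$,
$$f_z(\widehat w)\ge\langle b_z,\bar w\rangle-\frac{\sigma^2}{8\beta}-\frac{2\sigma^2Q^2}{9\beta}\ge\langle b_z,\bar w\rangle-\frac{\sigma^2Q^2}{2\beta}\ge\langle b_z,\bar w\rangle-\frac{\epsilon}{16}.$$
The last step is (3).

Now average over $z$. By independence, $\langle U_Nv_N,\bar w\rangle=o(1)$. The vector $\frac1Z\sum_z\sum_iU_i\xi_{z,i}$ has norm $\sigma/(3\sqrt Z)+o(1)\le\epsilon/16+o(1)$. Hence $F(\widehat w)\ge-\epsilon/8-o(1)$.

By Lemmas 8 and 9, with high probability the instance is admissible and the true error is at least $\epsilon/8-o(1)$. The error is never negative. So for large $m$, some admissible instance has expected error at least $\epsilon/16$ over the seed. ∎

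## 5 Proofs of the Lemmas

Lemmas 4 and 5 share one inequality. Let $G$ be convex and $H$-smooth, and write $D_G(x,y)=G(x)-G(y)-\langle\nabla G(y),x-y\rangle$. Let $A=A'+a$ and $\tau=a/A$. Put $y=(1-\tau)x+\tau u$ and $y^+=(1-\tau)x+\tau u^+$. Then, for every $w$,
$$A\big(G(y^+)-G(w)\big)\le A'\big(G(x)-G(w)-D_G(x,y)\big)+a\langle\nabla G(y),u^+-w\rangle+\frac{Ha^2}{2A}\|u^+-u\|^2.\tag{5}$$
To obtain it, bound $G(y^+)$ by smoothness at $y$, write $y^+-y=(1-\tau)(x-y)+\tau(u^+-y)$, and use $G(y)+\langle\nabla G(y),w-y\rangle\le G(w)$.

### 5.1 Proof of Lemma 4

Fix an epoch, and abbreviate $a=a_r$, $x=x_{r-1}$, $c=c_{r-1}$, $\Delta_k=u_k-u_{k-1}$ and $D_k=D_F(x,y_k)$.

Write $g_k=\nabla F(y_k)+\xi+\zeta_k$, where $\xi=\widehat g-\nabla F(x)$. The vector $\xi$ has mean zero given the earlier epochs, and $\mathbb E\|\xi\|^2\le\sigma^2/(MK)$. The vector $\zeta_k$ has mean zero given everything before step $k$. Since every loss is convex and smooth, its conditional second moment is at most
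$$\mathbb E_z\|\nabla f_z(x)-\nabla f_z(y_k)\|^2\le2\beta D_k.$$

Optimality of $u_k$ gives
$$a\langle g_k,u_k-w_*\rangle\le\tfrac12\big(\|w_*-c\|^2-\|w_*-u_k\|^2-\|u_k-c\|^2\big)+\tfrac K2\big(\|w_*-u_{k-1}\|^2-\|w_*-u_k\|^2-\|\Delta_k\|^2\big).$$
The inner products $\langle\xi,c-w_*\rangle$ and $\langle\zeta_k,u_{k-1}-w_*\rangle$ have mean zero. The remaining noise terms satisfy
$$-a\langle\xi,u_k-c\rangle\le\tfrac{a^2}2\|\xi\|^2+\tfrac12\|u_k-c\|^2,\qquad-a\langle\zeta_k,\Delta_k\rangle\le\tfrac{a^2}K\|\zeta_k\|^2+\tfrac K4\|\Delta_k\|^2.$$
The weights satisfy $\beta a^2/(2A_r)\le K/4$.

Insert these bounds in (5), average over $k$, and use convexity. Let
$$V_r=A_r(F(x_r)-F_*)+\tfrac12\|w_*-c_r\|^2+\tfrac12\|w_*-u^{(r)}\|^2,$$
where $u^{(r)}$ is the last iterate of epoch $r$ and $u^{(0)}=0$. We obtain
$$\mathbb EV_r\le\mathbb EV_{r-1}+\frac{a^2\sigma^2}{2MK}+\Big(\frac{2\beta a^2}{K}-A_{r-1}\Big)\frac1K\sum_k\mathbb ED_k.$$
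The last term is nonpositive for $r\ge2$. For $r=1$ it is at most $1/4$, because $x_0=0$ gives $D_k\le\beta/2$. The middle terms sum to at most $1/2$, and $V_0\le1$. Thus $\mathbb EF(x_T)-F_*\le2/A_T$.

It remains to bound $A_T$. The weights $a_r$ are nondecreasing. Put $h=\lceil T/2\rceil$. If $a_h=\bar a$, then $A_T\ge T\bar a/2$.

Otherwise, $\alpha_r=2\beta A_r/K$ satisfies $\alpha_1=K^{-1/2}$ and $\alpha_r=\alpha_{r-1}+\sqrt{\alpha_{r-1}}$ for $2\le r\le h$. Hence $\alpha_r\ge K^{-2^{-r}}$, and so $\alpha_{r_0}\ge1/2$. From then on, $\sqrt{\alpha_r}$ grows by at least $1/3$ per epoch. Since $T\ge4r_0$, we get $\alpha_h\ge(T/12)^2$, and therefore $A_T\ge KT^2/(288\beta)$. ∎

### 5.2 Proof of Lemma 5

Use (5) with $a_t=\eta t$ and $A_t=\eta t(t+1)/2$, so that $Ha_t^2/(2A_t)\le1/4$. Put $\Delta_t=u_t-u_{t-1}$. The projection step gives
$$a_t\langle g_t,u_t-w\rangle\le\tfrac12\big(\|w-u_{t-1}\|^2-\|w-u_t\|^2-\|\Delta_t\|^2\big).$$
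The term $\langle\xi_t,u_{t-1}-w\rangle$ has mean zero. Also,
$$-a_t\langle\xi_t,\Delta_t\rangle\le a_t^2\|\xi_t\|^2+\tfrac14\|\Delta_t\|^2,\qquad-\langle e_t,u_t-w\rangle\le2\|e_t\|.$$
Summing over $t$,
$$A_T\big(\mathbb EG(x_T)-G(w)\big)\le\tfrac12\|w-x_0\|^2+s^2\sum_ta_t^2+2bA_T.$$
The claim follows from $\sum_ta_t^2\le\eta TA_T$ and $A_T\ge\eta T^2/2$. ∎

### 5.3 Proof of Lemma 6

Each $\Phi_S$ is a Moreau envelope. It is therefore convex and $\lambda$-smooth, with gradient $\lambda(y-p_S(y))$, and $\Phi_S(w_*)\le f_S(w_*)$. These properties pass to expectations.

Fix $y$. Let $h_S$ and $h$ be the objectives minimized by $p_S=p_S(y)$ and $p=p(y)$. Put $\xi=\nabla f_S(p)-\nabla F(p)$. Since $p$ does not depend on $S$, we have $\mathbb E\|\xi\|^2\le\sigma^2/n$. Optimality of $p$ for $h$ gives
$$\langle\nabla h_S(p),p_S-p\rangle\ge\langle\xi,p_S-p\rangle.$$
By strong convexity and optimality of $p_S$,
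$$\lambda\|p-p_S\|^2\le\langle\nabla h_S(p),p-p_S\rangle\le\|\xi\|\,\|p-p_S\|.$$
This proves the variance bound. Strong convexity also gives
$$h_S(p_S)\ge h_S(p)+\langle\xi,p_S-p\rangle+\tfrac\lambda2\|p_S-p\|^2\ge h_S(p)-\frac{\|\xi\|^2}{2\lambda}.$$
Take expectations and use $\mathbb Eh_S(p)=F_\lambda(y)$. ∎

### 5.4 Proof of Lemma 8

We have $s\le\sigma/3$ and $\ell\le\sigma/12$. So every piece has Lipschitz constant at most
$$\tfrac32\ell+s\sqrt{N/Q}+s+o(1)\le\tfrac{19}{24}\sigma+o(1).$$
The minimizer in (4) satisfies $y=\Pi(w-g/\beta)$ for some $g\in\partial\varphi_z(y)$. Hence $\beta\|y-\Pi w\|\le\|g\|\le\sigma$ with high probability, which is the first claim. The second follows from $f_z(\Pi w)\le f_z(w)$.

Finally, let $w^\circ=-\frac1{2\sqrt N}\sum_jU_jv_j$. Then $\|w^\circ\|=\frac12+o(1)$ and $U_j^\top w^\circ=-v_j/(2\sqrt N)+o(1)$. At $w^\circ$, the first two terms of every piece sum to $-\ell/(4\sqrt N)+o(1)$. The noise terms are $o(1)$, and the offset is negative. Conclude with $f_z(w^\circ)\le\varphi_z(w^\circ)$. ∎

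### 5.5 Proof of Lemma 9

Fix a round $r$, a machine, and its $t$-th query $(z,w)$ of that round in the ideal run. Let $y$ minimize the truncated problem, which uses $\varphi_z^{r,k}$. It suffices to show that, with high probability,
$$\varphi_z(y)=\varphi_z^{r,k}(y).\tag{6}$$
Indeed, $\varphi_z\ge\varphi_z^{r,k}$ everywhere. So (6) makes $y$ the minimizer in (4) as well, and the true value and gradient equal the ideal ones. A union bound over the $MKR$ queries then shows that the two runs coincide.

**Removing adaptivity.** For a fixed sequence $z_1,\dots,z_t$, consider the run in which this machine's sample choices in round $r$ are overridden by that sequence. Its query points are still computed by its own rule. Up to the $t$-th query, the ideal run agrees with one of these $Z^t$ runs. Since $Z^t$ does not depend on $m$, a union bound lets us treat the sequence as fixed.

Let $\mathcal G$ consist of the seed, the blocks before $r$, and $U_r$. Define the observations
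$$a_{z',i}=\ell v_r+\xi_{z',r}+\zeta_{z',r,i},\qquad1\le i\le k_{z'},$$
where $k_{z'}$ is the number of occurrences of $z'$ in the sequence, capped at $Q$. Thus $\sum_{z'}k_{z'}\le K$ and $k_z=k$.

All truncated functions that this machine has met in round $r$ are determined by $\mathcal G$ and these observations. So is $y$.

**Step 1: later blocks are untouched.** The point $y\in\mathcal W$ is independent of $U_j$ for $j>r$. Hence $\mathbb E\|y_j\|^2\le m/d$, and $\|y_j\|=o(1)$.

**Step 2: the current signal is unusable.** Consider a sample $z'$ with $k_{z'}\ge1$.

- If $k_{z'}<Q$, the mean of its observations is sufficient for $v_r$. Its noise variance per coordinate is $(s^2/Q+s^2/k_{z'})/m$.
- If $k_{z'}=Q$, then $a_{z',Q}$ is sufficient. Its noise variance per coordinate is $s^2/(Qm)$.

In both cases the variance is at least $s^2/(k_{z'}m)$. The posterior precision of each coordinate of $v_r$ is therefore at most $m(1+K\ell^2/s^2)=17m/16$.

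Consequently, the posterior mean $\widehat v$ has independent centered Gaussian coordinates of variance at most $1/(17m)$, and $\|\widehat v\|\le\frac14+o(1)$. The residual $v_r-\widehat v$ is centered Gaussian with covariance at most $I/m$, and it is independent of $y_r$. Thus $|\langle v_r,y_r\rangle|\le(\frac14+o(1))\|y_r\|$. With high probability,
$$\ell\langle v_r,y_r\rangle+\tfrac\ell2\|y_r\|\ge0.\tag{7}$$

For $j>r$, the pieces $P_{z,j,k'}$ and $P_{z,r,Q}$ share the sum $\sum_{i\le r}\langle\xi_{z,i},y_i\rangle$. By Step 1 and (7),
$$P_{z,j,k'}(y)\le P_{z,r,Q}(y)-\gamma+o(1)\qquad(j>r).\tag{8}$$
If $k=Q$, this proves (6).

**Step 3: one query uncovers one decoy.** Suppose $k<Q$. For $k'>k$, the vector $\zeta_{z,r,k'}$ is zero or independent of $y_r$. So $\langle\zeta_{z,r,k'},y_r\rangle=o(1)$.

The newest decoy $\zeta=\zeta_{z,r,k}$ does influence $y$. However, it occurs in none of this machine's earlier answers, so it is independent of $w$. Let $h$ be the objective minimized by $y$. Let $h'$ be the same objective with $\zeta$ replaced by zero, and let $y'$ be its minimizer.

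Put $g=U_r\zeta$. The pair $(U_r,y')$ is independent of $\zeta$, so $\langle g,y'\rangle=o(1)$. Also $\|g\|=s+o(1)$, and $|h(x)-h'(x)|\le|\langle g,x\rangle|$ for all $x$. Both objectives are $\beta$-strongly convex, so
$$\beta\|y-y'\|^2\le\big[h(y')-h(y)\big]+\big[h'(y)-h'(y')\big]\le2|\langle g,y'\rangle|+\|g\|\,\|y-y'\|.$$
It follows that $\|y-y'\|\le s/\beta+o(1)$, and hence
$$|\langle\zeta,y_r\rangle|\le s^2/\beta+o(1)=\gamma/2+o(1).$$
Therefore
$$P_{z,r,k'}(y)\le P_{z,r,k}(y)-\gamma/2+o(1)\qquad(k<k'\le Q).$$
Together with (8), this proves (6).

**The proximal oracle.** By (4), the proximal point of $f_z$ at $w\in\mathcal W$ is $(\beta y+\mu w)/(\beta+\mu)$, where $y$ minimizes
$$\varphi_z(y)+\frac{\beta\mu}{2(\beta+\mu)}\|w-y\|^2$$
over $\mathcal W$. The minimizer of the truncated version is again determined by $\mathcal G$ and the observations. Steps 1 and 2 use nothing else about $y$, and Step 3 is not needed when $Q=1$. So (6) holds at this point too. ∎

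## 6 Summary

With at least as many machines as rounds, the optimal error with reusable smooth losses has three regimes. A single machine is optimal at low noise, small-batch envelopes at intermediate noise, and mixed gradients at high noise. The lower bound holds for all randomized algorithms and loses no factor depending on $M$.

Three cases are not settled here.

- For the gradient oracle with $M<R$, the bounds in the middle regime differ by up to $(R/M)^{1/3}$.
- The upper bounds require $R\ge12\lceil\log_2\log_2(4K)\rceil$.
- If each sample may be queried only once, Theorem 2 still applies, but Algorithms 1 and 2 do not.

## 7 Bibliographic Notes

**Intermittent communication.** The model and bound (1) are from [2]. That paper also uses sample reuse to obtain $\widetilde O(\beta/(KR)+L/\sqrt{MKR})$. The rate for unstructured oracles is from [3].

The closest work is by Novoselov, Dorn, Dvinskikh and Gasnikov [4]. They settle sample reuse under *interpolation*, where all losses share a minimizer. They obtain the communication term $\beta/(KR^2)$, with a lower bound that loses a factor $\log^2(eM)$. Their results do not address dependence on a variance bound, which produces the first two regimes above.

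**Algorithms.** The mixed gradient comes from the work of Mahdavi, Zhang and Jin collected in [1], and was found independently by Johnson and Zhang [7]. Algorithm 1 combines it with the variance cancellation of Katyusha [5], a second proximal term as in gradient sliding [8], and fast initial weight growth as in [9]. A related round complexity for strongly convex finite sums appears in [10]. Lemma 5 is a variant of Lan's analysis [6].

Proximal steps on minibatches are due to [11]. Acceleration on their envelopes appears in [4], and for single samples in [2]. The method of [4] takes $\lambda\asymp\beta/n$ and relies on the shared minimizer. The new points in Algorithm 2 are the choice of much smaller $n$ and $\lambda$, and the analysis without interpolation.

**Lower bounds.** Maxima of shifted linear functions go back to Nemirovski [12], and their Moreau smoothing is used in [2]. Our norm term is similar in spirit to the wall function of [13]. The accumulating sample noise and the decoys, which produce the cube-root rate, are new to our knowledge.
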